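# Beyond Subnetworks: Width Thresholds for Exposedness in Polynomial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A set of weights is critically exposed if it contains a critical point of the mean-squared error for an open set of targets. Shahverdi, Marchetti and Kohn proved that subnetworks of polynomial Multi-Layer Perceptrons (MLPs) are exposed, and asked which other sets are. We determine the width at which other lower-dimensional exposed sets first appear, for shallow MLPs with $n$ inputs, one output, and a generic activation of degree $r$. For large $r$ we obtain an exact formula, of order $r^{\lceil n/2\rceil}$. At that width, the weights whose neurons lie in an affine subspace of half the dimension become exposed, and this example extends to every depth. Local minima have a second threshold, of order $r^n$. Finally, we exhibit two underparametrized architectures whose global minimizer is, with positive probability, a singular point of the neuromanifold that no subnetwork represents.

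## 1 Introduction

The functions computed by a neural network form its *neuromanifold*. Both this space and its parametrization can degenerate, and so the equilibria of training can fall on a lower-dimensional set of weights with positive probability over the data. Shahverdi et al. (2026) call such sets *critically exposed*. They show that subnetworks of polynomial MLPs are exposed, and interpret this as a sparsity bias. In their Section 5, they ask for the remaining exposed sets and for the types of the critical points involved.

The strongest conceivable form of their result would say that subnetworks are the only source of exposedness. In this work, we find how far that statement holds. We call a lower-dimensional set of weights *exotic* if it contains no subnetwork, and we consider the architecture $(n,k,1)$ with a generic activation of degree $r$.

**Critical points:** For large $r$, the least width $k$ admitting a critically exposed exotic set is
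$$
\binom{r+\mu}{\mu}-\mu(\mu+1)\quad\text{if } n=2\mu,\qquad
\left\lceil \tfrac12\left(\binom{r+\mu}{\mu}-\mu^2+1\right)\right\rceil\quad\text{if } n=2\mu-1\ge 3
$$
(Theorem 4.1). It is attained by networks whose neurons lie in an affine $\mu$-plane. This low-rank condition is exposed in deep networks as well (Theorem 4.2).

**Minima:** For almost all targets, exotic critical points are strict saddles up to a width of order $r^n$, and this order is optimal (Theorem 4.3). For two underparametrized architectures, an exotic set of singular points contains the global minimizer for an open set of targets (Theorem 4.4).

These lower bounds do not follow from regularity of the parametrization. Its Jacobian already has a kernel at $k$ distinct collinear neurons once $2k>r+1$. Degeneracy, equilibria and attractors away from subnetworks therefore arise at widths of order at most $r$, of order $r^{\lceil n/2\rceil}$, and of order $r^n$, respectively.

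## 2 Related Work

**Subnetworks and singularities.** When the degree is large compared to the width, several kinds of degeneracy are known to come only from subnetworks. This holds for non-identifiability with generic activations (Kohn et al., 2026b; Chang & Hendi, 2026), for rank drops of the Jacobian of monomial networks (Kohn et al., 2026a), and for singular points of shallow monomial networks (Grill et al., 2026). Our thresholds lie beyond this regime. There, other singular points are known for secant varieties (Furukawa & Han, 2021), but singularity does not decide exposedness.

**Implicit bias.** Ribot et al. (2026) prove that a subnetwork of a shallow MLP minimizes the loss in function space only if the target is itself a subnetwork. In parameter space, duplicated neurons can give local minima (Fukumizu & Amari, 2000). Grill et al. (2026) introduce local and global exposedness and analyze width two, where boundary points outside the neuromanifold are globally exposed. To our knowledge, no threshold for exposed sets other than subnetworks was known.

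**Singular hypersurfaces.** The duality between secant varieties and hypersurfaces with several singular points is classical; see Chiantini et al. (2017). For even $n$, our example uses hypersurfaces containing a linear space of half the dimension. Kloosterman (2022) shows via Noether–Lefschetz theory that, in large degree, these form the largest family of nodal hypersurfaces with defect. Our families are not assumed to have defect or isolated singularities, and our proof uses no Hodge theory. Lemma A.1 is the minimal-degree argument from the joints problem (Kaplan et al., 2010; Quilodrán, 2010). The two configurations in Theorem 4.4 underlie the work of Blekherman (2012) on sums of squares, and the corresponding formats are exceptions to generic uniqueness of tensor decompositions (Chiantini et al., 2017).

## 3 Background

### 3.1 Shallow MLPs and Exposedness

Throughout, $n\ge2$, $r\ge4$, and $\sigma(x)=\sum_{i=0}^r a_ix^i$ has all coefficients non-zero. The MLP with architecture $(n,k,1)$ has weights $\mathbf W=(w_i,c_i)_{i=1}^k\in\mathcal W=(\mathbb R^n\times\mathbb R)^k$ and computes
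$$
\varphi(\mathbf W)=f_{\mathbf W}=\sum_{i=1}^k c_i\,e_{w_i},\qquad e_w(x)=\sigma(w\cdot x).
$$
We refer to the points $w_i$ as *neurons*. The ambient space $\mathcal V$ consists of the polynomials in $x$ of degree at most $r$, and has dimension $N=\binom{r+n}{n}$. The weights are a *subnetwork* if some $c_i$ vanishes or two neurons coincide.

For a large generic dataset, the mean-squared error equals $Q(f_{\mathbf W}-u)$ up to a constant, where $Q$ is a positive-definite quadratic form and $u\in\mathcal V$ is the target. We fix an arbitrary such $Q$, and also write $Q(\cdot,\cdot)$ for its inner product.

**Definition 1** (Shahverdi et al., 2026; Grill et al., 2026). A set $S\subseteq\mathcal W$ is *critically*, *locally*, or *globally exposed* if the targets for which $S$ contains a critical point, a local minimum, or a global minimum of the loss, respectively, form a set with non-empty Euclidean interior.

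**Definition 2.** A semi-algebraic set $S\subset\mathcal W$ is *exotic* if $\dim S<\dim\mathcal W$ and $S$ contains no subnetwork. We denote by $\kappa_{\rm crit}(n,r)$ and $\kappa_{\rm loc}(n,r)$ the least $k$ for which some exotic set is critically or locally exposed, respectively.

### 3.2 Residual Polynomials

Let $R_j$ be the space of real polynomials in $w\in\mathbb R^n$ of degree at most $j$. For a set $Z$, let $I_Z(j)\subseteq R_j$ be the subspace vanishing on $Z$, and let $\operatorname{rk}_Z(j)$ be its codimension. A polynomial is *singular* at a point if its value and gradient vanish there.

Since no $a_i$ vanishes, $\langle e_w,g\rangle=g(w)$ defines a perfect pairing $\mathcal V\times R_r\to\mathbb R$. For $h\in R_r$, define $h^\sharp\in\mathcal V$ by $Q(h^\sharp,\cdot)=\langle\cdot,h\rangle$. The *residual* of $\mathbf W$ for the target $u$ is the polynomial $h$ with
$$
u=f_{\mathbf W}-h^\sharp .
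$$
The partial derivatives of the loss are $2h(w_i)$ and $2c_i\nabla h(w_i)$. Hence *a non-subnetwork is critical if and only if its residual is singular at every neuron*. Write $H_p$ for the Hessian of $h$ at $p$. At such a critical point, half the Hessian of the loss in the direction $(\eta_i,\dot c_i)_i$ is
$$
Q(\dot f)+\sum_i c_i\,\eta_i^\top H_{w_i}\eta_i,\qquad \dot f=\sum_i\left(\dot c_i\,e_{w_i}+c_i\,\partial_{\eta_i}e_{w_i}\right). \tag{1}
$$

## 4 Results

We use the notation
$$
\nu=\lfloor n/2\rfloor,\quad \mu=\lceil n/2\rceil,\quad \delta=\mu-\nu,\quad D=\lfloor r/2\rfloor-1,\quad \rho=\binom{r+\mu}{\mu}-\nu(\mu+1).
$$

### 4.1 The Threshold for Critical Points

**Theorem 4.1.** *We have*
$$
\binom{D+\mu}{\mu}<\kappa_{\rm crit}(n,r)\le\left\lceil\frac{\rho}{1+\delta}\right\rceil .
$$
*The upper bound is an equality if $n=2$, or if $r\gg0$ (depending on $n$). At width $k=\lceil\rho/(1+\delta)\rceil$, the set $S_\mu$ of non-subnetworks whose neurons lie in an affine $\mu$-plane is exotic and critically exposed.*

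*Proof.* We give the construction here. The lower bounds are proved in Appendix B.

The set $S_\mu$ is exotic because $\mu<n$ and $k\ge\mu+2$. For $\theta=(\ell_a,F_a)_{a=1}^\nu\in(R_1\times R_{r-1})^\nu$, the polynomial
$$
h_\theta=\ell_1F_1+\dots+\ell_\nu F_\nu
$$
is singular on $X_\theta=\{\ell_a=F_a=0\ \text{for all } a\}$. Choose coordinates $(y,z)\in\mathbb R^\mu\times\mathbb R^\nu$, and start from $\ell_a=z_a$ and $F_a=\prod_{j=1}^{r-1}(y_a-j)$. If $n$ is odd, perturb the $F_a$ slightly and generically.

The homogenized equations define a smooth complete intersection. For even $n$, it is a real grid. For odd $n$, by Bertini's theorem, it is an irreducible curve, and its real affine points are Zariski dense. These equations generate the ideal of the complete intersection, so for $X=X_\theta$ we have
$$
I_X(r)=\Big\{\sum_a\big(\dot\ell_aF_a+\ell_a\dot F_a\big)\ :\ \dot\ell_a\in R_1,\ \dot F_a\in R_{r-1}\Big\}.
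$$
This is the image of the differential of $\theta\mapsto h_\theta$. Its codimension is $\rho$, since the restrictions of the $F_a$ to $\{z=0\}$ have no syzygy in degree $r<2(r-1)$.

Choose distinct $w_1,\dots,w_k\in X$ such that the $e_{w_i}$ and their derivatives along $X$ span the annihilator of $I_X(r)$. For even $n$, take a basis among the $e_w$ with $w\in X$. For odd $n$, generic points work. Indeed, a generic double point imposes two conditions on any space of at least two independent functions on $X$, because a non-constant ratio has non-zero derivative.

Parametrize $X_\theta$ near $w_i$ smoothly by $w_i(\theta,\tau_i)$ with $\tau_i\in\mathbb R^\delta$, and consider
$$
u(\theta,\tau,c)=\sum_i c_i\,e_{w_i(\theta,\tau_i)}-h_\theta^\sharp. \tag{2}
$$
If all $c_i\neq0$, this target has a critical point in $S_\mu$. Divide the $\tau_i$-column of the Jacobian of (2), when present, by $c_i$, and let $c\to0$. The limiting columns span both $I_X(r)^\sharp$ and its $Q$-orthogonal complement. Hence (2) is a submersion whenever all $c_i$ are small and non-zero, and $S_\mu$ is exposed. ∎

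For example, $\kappa_{\rm crit}(2,r)=r-1$. For large $r$, we get $\kappa_{\rm crit}(3,r)=\lceil(r-1)(r+4)/4\rceil$ and $\kappa_{\rm crit}(4,r)=(r-2)(r+5)/2$.

The reason for the half dimension is as follows. As the target varies, the neurons move while remaining in special position. This forces the gradients of their low-degree equations to be isotropic for the inverse Hessian of the residual (Lemma A.3), and isotropic spaces have dimension at most $n/2$.

*Remark 4.1.* The construction also works when $a_0=0$ and the other coefficients are non-zero. The span of the $e_w$ is then dual to $\{h\in R_r:h(0)=0\}$, and the component of $u$ orthogonal to this span is irrelevant. The origin lies in $\{z=0\}\setminus X$, so $h_\theta(0)=0$ defines a smooth hypersurface through the chosen $\theta$. Restricting (2) to it gives a submersion onto that span.

The same example occurs at every depth.

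**Theorem 4.2.** *Let $\sigma$ be generic, $L\ge3$, $d_0\ge\dots\ge d_{L-2}=n$, and $k=\lceil\rho/(1+\delta)\rceil$. For the MLP $W_L\circ\sigma\circ\dots\circ\sigma\circ W_1$ with architecture $(d_0,\dots,d_{L-2},k,1)$, consider the weights without zero entries such that $W_1,\dots,W_{L-2}$ have full rank and $(W_{L-1},W_L)\in S_\mu$. This set is critically exposed.*

The proof is in Appendix C.

### 4.2 The Threshold for Local Minima

A critical point is a *strict saddle* if the Hessian of the loss has a negative eigenvalue.

**Theorem 4.3.** *If $k\le\binom{D+n}{n}$ and $S$ is exotic, then for almost every target all critical points in $S$ are strict saddles. Moreover, for $r\gg0$,*
$$
\binom{D+n}{n}<\kappa_{\rm loc}(n,r)\le\left\lceil\frac{N}{n+1}\right\rceil .
$$
*In particular, $\kappa_{\rm loc}(n,r)=\Theta(r^n)$ for fixed $n$.*

*Proof.* The first assertion, which gives the lower bound, is proved in Appendix D.

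Put $m=\lfloor r/2\rfloor$. Let $q_1,\dots,q_n\in R_m$ be the univariate equations of the grid $\{1,\dots,m\}^n$, and let $h_0=\sum_a q_a^2$. The monomials with all exponents below $m$ are independent on the grid. Hence its rank in degree $r$ is at least
$$
N-n\binom{r-m+n}{n}=(1-n2^{-n}-o(1))N.
$$
For large $r$, we can therefore choose $k=\lceil N/(n+1)\rceil$ grid points $w_i$ with independent $e_{w_i}$.

These points are non-degenerate minima of $h_0$, so they extend to minima $w_i(h)$ of every nearby $h\in R_r$. The equations $h(w_i(h))=0$ have differentials $e_{w_i}$, and thus define a manifold $Y$ of codimension $k$. The map $(h,c)\mapsto\sum_i c_ie_{w_i(h)}-h^\sharp$ on $Y\times\mathbb R^k$ is a local diffeomorphism at $(h_0,0)$. When all $c_i>0$, the form (1) is positive definite, so the corresponding weights form a locally exposed set. Since $w_i(h)$ is invariant under rescaling $h$, this set has dimension at most $N-1<\dim\mathcal W$, and it is exotic. ∎

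### 4.3 Global Minima at Singular Points

The preceding example has at least as many parameters as $\mathcal V$ has dimensions. In the next two, $\dim\mathcal W<\dim\mathcal V$, and the minima are global.

**Theorem 4.4.** *Let $(n,r,k)$ be $(3,4,8)$ or $(2,6,9)$. For a non-empty open set of targets, the loss has a global minimizer $\mathbf W$, unique up to permuting neurons, with the following properties.*

1. *The neurons are the common zeros of $n$ independent polynomials of degree $r/2$.*
2. *No subnetwork represents $f_{\mathbf W}$.*
3. *The function $f_{\mathbf W}$ is a singular point of the Zariski closure of the neuromanifold.*

*In particular, an exotic set is globally exposed.*

The proof is in Appendix E. By contrast, subnetworks of these architectures are not globally exposed (Ribot et al., 2026).

## 5 Conclusions, Limitations, and Future Work

For shallow single-output MLPs, subnetworks account for all lower-dimensional exposedness exactly up to a width of order $r^{\lceil n/2\rceil}$, where a low-rank condition becomes exposed. The same construction limits any classification for deep MLPs.

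**Small degree.** For $n\ge3$, the exact formula requires large $r$. Our bounds do not match when $r$ is fixed and $n$ grows.

**Other architectures.** Our lower bounds concern one hidden layer, one output, and activations without vanishing coefficients. Other architectures may have smaller thresholds.

**Weights and functions.** Exposedness is a property of weights, and a function parametrized by $S_\mu$ may also have a narrower representation. Theorem 4.4 excludes this in two cases. We do not know whether there are infinitely many underparametrized examples of that kind.

# Appendix

## A Families of Residuals

**Lemma A.1.** *Let $Z\subset\mathbb R^n$ be finite and non-empty. Suppose that $\{\nabla g(p):g\in I_Z(j)\}$ has dimension at most $n-l$ for every $p\in Z$. Then, for a generic linear map $\pi:\mathbb R^n\to\mathbb R^l$, no non-zero polynomial of degree at most $j$ vanishes on $\pi(Z)$. In particular, $\operatorname{rk}_Z(j)\ge\binom{j+l}{l}$.*

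*Proof.* The row space of a generic $\pi$ meets each of these gradient spaces trivially. Let $q$ be a counterexample of least degree. Then $\nabla(q\circ\pi)$ vanishes on $Z$, so all partial derivatives of $q$ vanish on $\pi(Z)$. By minimality they are zero. Hence $q$ is constant, and therefore zero. ∎

A point $p$ of a finite set $Z$ is *separable* if some $s_p\in R_D$ equals $1$ at $p$ and vanishes on $Z\setminus\{p\}$. The remaining points form the *core* $C$ of $Z$. We will use three elementary facts.

- No point of $C$ is separable within $C$. Otherwise, subtracting multiples of the $s_p$ would separate it in $Z$.
- For $g\in R_r$, there are affine functions $\ell_p$ such that $\tilde g=g-\sum_{p\in Z\setminus C}\ell_ps_p^2\in R_r$ is singular on $Z\setminus C$. On $C$, the polynomials $g$ and $\tilde g$ have the same values and gradients.
- If the neurons of a non-subnetwork have empty core, then the polynomials $\ell s_p^2$ interpolate arbitrary values and gradients at them. In that case the Jacobian of $\varphi$ is injective.

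**Lemma A.2.** *Let $S$ be exotic and critically exposed. There are a submanifold $Y\subseteq R_r$, a ball $B\ni b_0$ (possibly a point), and a smooth map $\mathbf W:Y\times B\to S$ such that $\mathbf W(h,b)$ is a critical point with residual $h$ and non-injective Jacobian. Moreover, there is a finite set $Z=Z(h)$ of distinct singular points of $h$, each depending smoothly on $h\in Y$, with the following properties.*

1. *$Z$ contains the set $Z_0$ of neurons $w_i=w_i(h,b_0)$.*
2. *$T_hY=I_Z(r)$, and its elements vanish at $w_i(h,b)$ for all $i$ and $b$.*
3. *The annihilator of $T_hY$ is spanned by the $e_{w_i}$ and the $\partial_\xi e_{w_i}$ with $\xi\in K_i$. Here $K_i$ is the image of $\partial_bw_i(h,b_0)$, and $K_i\subseteq\ker H_{w_i}$.*

*If $S$ contains a critical point with positive semi-definite Hessian for a set of targets of positive measure, then all $\mathbf W(h,b)$ can be taken to have this property.*

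*Proof.* Let $E$ be the semi-algebraic set of pairs $(\mathbf W,h)$ such that $\mathbf W\in S$ is critical with residual $h$. For the last assertion, require also a positive semi-definite Hessian. The map $u=f_{\mathbf W}-h^\sharp$ on $E$ has an image of positive measure.

The pairs with injective Jacobian form a set of dimension at most $\dim S+N-\dim\mathcal W<N$, so we discard them. By stratification and Sard's theorem, we may replace $E$ by a manifold on which $u$ is a submersion. After shrinking, the projection to $h$ has constant rank, and $E\cong Y\times B$.

Let $p=w_i(\cdot,b)$ and $g\in T_hY$. Differentiating $h(p)=0$ and $\nabla h(p)=0$ in the direction $g$ gives
$$
g(p)=0,\qquad H_p\,dp(g)=-\nabla g(p). \tag{3}
$$
Differentiating in $b$ instead gives $K_i\subseteq\ker H_{w_i}$.

By (3), every $e_{w_i(h,b)}$ lies in the annihilator $\mathcal N_h$ of $T_hY$. Thus $u$ factors through the bundle $\{(h,f):f\in\mathcal N_h\}$, which has dimension $N$. The map from $E$ to this bundle is then a submersion, and so is $b\mapsto f_{\mathbf W(h,b)}\in\mathcal N_h$. This proves (3) in the statement.

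It also shows that the $e_{w_i(h,b)}$ with $b\in B$ span $\mathcal N_h$. Finitely many values $b_0,b_1,\dots$ suffice at one $h$, and hence near it. After shrinking $Y$, any two of the maps $w_i(\cdot,b_j)$ agree either everywhere or nowhere. Their values form $Z$. ∎

We keep this setting for the rest of this section and in Appendices B and D. Let $C$ be the core of $Z$, and put
$$
G_p(j)=\{\nabla g(p):g\in I_C(j)\}\qquad (p\in C).
$$
By shrinking $Y$, we assume that the ranks of all subsets of $Z$, and then the dimensions of all $G_p(j)$, are independent of $h$ in degrees at most $r$. In particular, the spaces $I_{Z'}(j)$ with $Z'\subseteq Z$ form smooth bundles, and we can choose the $s_p$ smoothly.

If $p\in Z\setminus C$, then $\ell s_p\in T_hY$ for every affine $\ell$ vanishing at $p$. By equation (3), *the matrix $H_p$ is invertible at every separable point*.

If $q\in I_{Z_0}(D+1)$, then $q^2\in R_r$ is singular on $Z_0$. By Lemma A.2, it lies in $T_hY=I_Z(r)$. Hence $I_{Z_0}(j)=I_Z(j)$ for $j\le D+1$. Applying this to the products $\ell s_p$ shows that a polynomial separating a point in $Z_0$ also separates it in $Z$. Finally, the core $C_0$ of $Z_0$ is non-empty, since the Jacobian is not injective. We obtain
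$$
\emptyset\ne C_0=C\cap Z_0,\qquad I_{C_0}(D)=I_C(D),\qquad \operatorname{rk}_Z(D)=\operatorname{rk}_{Z_0}(D)<k. \tag{4}
$$
For the middle equality, subtract $\sum_{p\in Z_0\setminus C_0}q(p)s_p$ from $q\in I_{C_0}(D)$. The result vanishes on $Z_0$, hence on $Z$, and agrees with $q$ on $C$.

Every $g\in I_C(r)$ gives a tangent vector $\tilde g\in T_hY$, and thus velocities $v_p(g)=dp(\tilde g)$. For $q,g\in I_C(r)$, define a function on $C$ by
$$
\{q,g\}(p)=v_p(q)^\top H_p\,v_p(g)=-\nabla q(p)\cdot v_p(g)=-\nabla g(p)\cdot v_p(q).
$$
This is the value on $\nabla q(p)$ and $\nabla g(p)$ of the non-degenerate symmetric form $(H_p\xi,H_p\xi')\mapsto\xi^\top H_p\xi'$ on $\operatorname{im}H_p$. In particular, $\{q,sg\}=s\{q,g\}$ whenever $sg\in R_r$.

**Lemma A.3.** *Let $j\le D$ and $q\in I_C(j)$. Let $A_j$ denote the restriction of $R_j$ to $C$.*

1. *$\{q,g\}\in A_j$ for all $g\in I_C(r)$.*
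2. *$\{q,g\}=0$ for all $g\in I_C(r-1-j)$.*
3. *$2\dim G_p(D)\le\operatorname{rank}H_p$ for all $p\in C$. In particular, $\dim G_p(D)\le\nu$.*

*Proof.* (1) Extend $q$ to a smooth section of $I_C(j)$, and differentiate $q(p)=0$ in the direction $\tilde g$. This gives $\{q,g\}=\dot q|_C$ with $\dot q\in R_j$.

(2) Put $\beta=\{q,g\}$. Applying (1) to $sg$ with $s\in R_{j+1}$ gives $\beta A_{j+1}\subseteq A_j$. Multiplying by $A_t$ gives $\beta A_{j+t+1}\subseteq A_{j+t}$, and so $\beta^tA_{j+t}\subseteq A_j$ for all $t$. For large $t$, the space $A_{j+t}$ contains every function on $C$. If $\beta(p)\neq0$, then $A_j$ contains the indicator function of $p$. This is impossible, since $p$ is not separable within $C$.

(3) Since $2D\le r-1$, part (2) shows that $G_p(D)$ is totally isotropic in $\operatorname{im}H_p$. ∎

## B Proof of Theorem 4.1

Suppose that an exotic set is critically exposed at width $k$. Lemma A.3(3), Lemma A.1 with $l=\mu$, and (4) give
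$$
\binom{D+\mu}{\mu}\le\operatorname{rk}_C(D)<k .
$$
This is the general lower bound. It remains to prove the two cases of equality.

### B.1 Two Inputs

Let $n=2$, and suppose that $k\le r-2$, so that $k\le 2D+1$. If at most $2D+1$ points of the plane impose dependent conditions in degree $D$, then $D+2$ of them lie on a line (Eisenbud et al., 1996, Proposition 1). We apply this to $Z_0$. The at most $D-1$ neurons off that line are separable by products of affine functions. By (4), $C$ therefore lies on the line.

By Lemma A.3(3), $H_p$ is invertible on $C$, and hence on all of $Z$. Lemma A.2 then gives $\operatorname{rk}_Z(r)\le k$. On the other hand, Lemma A.3(2) applied to the equation of the line gives $\dim G_p(r-2)\le1$. By Lemma A.1, $\operatorname{rk}_C(r-2)\ge r-1>k$, a contradiction.

### B.2 Large Degree

Fix $n$, let $r\gg0$, and suppose that $(1+\delta)k<\rho$. We show that every $h\in Y$ vanishes on an affine $\mu$-plane, and then count dimensions.

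Let $m\ge1$ be minimal with $\binom{m+\mu}{\mu+1}\ge k$, so that $m=O(r^{\mu/(\mu+1)})$. Put
$$
t=r-(n+1)m,\qquad D'=D-nm,\qquad \Lambda=r^\mu/\mu!,\qquad C'=\{p\in C:\dim G_p(m)=\nu\}.
$$
Thus $t=(1-o(1))r$ and $D'=(\tfrac12-o(1))r$, uniformly in $k$. Let $\Delta$ be the sum of the squared $\nu\times\nu$ minors of the Jacobian of a basis of $I_C(m)$, chosen smoothly in $h$. It has degree at most $n(m-1)$, is positive on $C'$, and is singular on $C\setminus C'$.

**Step 1: $C'$ is large.** Let $\ell\in R_1$ not vanish identically on $C$; we allow $\ell=1$. Let $C_\ell$ and $C'_\ell$ be the subsets of $C$ and $C'$ on which $\ell\ne0$.

By (4), $\operatorname{rk}_{C_\ell}(m-1)<\binom{m+\mu}{\mu+1}$. Lemma A.1 with $l=\mu+1$ gives a point of $C_\ell$ at which $I_{C_\ell}(m-1)$ has $\nu$ independent gradients. Multiplying by $\ell$ shows that this point lies in $C'$. Hence $C'_\ell\neq\emptyset$.

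Moreover, $\ell\Delta\, I_{C'_\ell}(D')\subseteq I_C(D)$. By Lemmas A.3(3) and A.1,
$$
\text{a generic projection of } C'_\ell \text{ to } \mathbb R^\mu \text{ lies on no hypersurface of degree}\le D'. \tag{5}
$$

**Step 2: an upper bound on its rank.** Suppose that $g\in R_t$ satisfies $g(w_i)=0$ and $\nabla g(w_i)\perp K_i$ at every neuron in $C'$. Then $\widetilde{\Delta g}$ satisfies these conditions at all neurons. By Lemma A.2 it vanishes on $Z$, so $g$ vanishes on $C'$. Also, Lemma A.3(3) gives $\dim K_i\le n-2\nu=\delta$ for $w_i\in C'$. Therefore
$$
\operatorname{rk}_{C'}(t)\le\sum_{w_i\in C'}(1+\dim K_i)\le(1+\delta)k\le(1+o(1))\Lambda. \tag{6}
$$
Let $T\subseteq\mathbb C^n$ be the zero set of $I_{C'}(t)$. The restrictions to $T$ of complex polynomials of degree at most $t$ form a space of dimension $\operatorname{rk}_{C'}(t)$.

**Step 3: moving inside $T$.** A smooth section $q$ of $I_C(m)$ defines a vector field $\tilde q$ on $Y$. If $g\in I_{C'}(t)$, then $\Delta g\in I_C(r-1-m)$. By Lemma A.3(2), we get $\nabla g(p)\cdot v_p(q)=0$ for $p\in C'$. Differentiating $g(p)=0$ now shows that the derivative along $\tilde q$ of any section $g$ of $I_{C'}(t)$ lies again in $I_{C'}(t)$. Hence *the subspace $I_{C'}(t)\subseteq R_t$, and with it $T$, is constant along the flow of $\tilde q$*.

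Fix $h\in Y$ and $p\in C'$. Choose sections $q_1,\dots,q_\nu$ with independent gradients at $p$. By (3), the velocities $v_p(q_a)$ are independent modulo $\ker H_p$. Composing the $\nu$ flows gives polynomials $h_\tau\in Y$, for small $\tau\in\mathbb R^\nu$. The points $p(h_\tau)$ sweep out a $\nu$-dimensional manifold in $T$ through $p$.

Suppose in addition that $p=w_i$ is a neuron with $K_i\ne0$. We claim that $w'=w_i(h_\tau,b)$ lies in $T$ for $b$ near $b_0$. By Lemma A.2(2), all elements of $T_{h_\tau}Y$ vanish at $w'$. These include $\ell s_{p'}$ for separable $p'$ and affine $\ell$ vanishing at $p'$, so all $s_{p'}$ vanish at $w'$. They also include $\widetilde{\Delta g}$ for $g\in I_{C'}(t)$. Since $\Delta(w')>0$, we get $g(w')=0$, as claimed. In this case the points $w_i(h_\tau,b)$ sweep out a manifold of dimension $\nu+1$ in $T$.

**Step 4: some swept manifold has dimension $\mu$.** For even $n$, this is Step 3. Let $n$ be odd, so that $\mu=\nu+1\ge2$. It suffices to find a neuron in $C'$ with $K_i\ne0$.

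If there is none, then (6) gives $\operatorname{rk}_{C'}(t)\le k\le(\tfrac12+o(1))\Lambda$. By Step 3, the union of the components of $T$ of dimension at least $\mu-1$ contains $C'$. Its generic projection to $\mathbb C^\mu$ is either dense or a hypersurface. In the latter case, its degree exceeds $D'$ by (5). In both cases,
$$
\operatorname{rk}_{C'}(t)\ge\binom{t+\mu}{\mu}-\binom{t-D'+\mu}{\mu}=(1-2^{-\mu}-o(1))\Lambda,
$$
which is a contradiction. Let $\Sigma\subseteq T$ be the resulting manifold of dimension $\mu$.

**Step 5: the core lies in a plane.** Every component of the Zariski closure of $\Sigma$ has dimension at least $\mu$. Suppose that $\Sigma$ lies in no affine $\mu$-plane. Then the Zariski closure of its generic projection to $\mathbb C^{\mu+1}$ is either the whole space or a hypersurface of degree at least two. This gives
$$
\operatorname{rk}_{C'}(t)\ge\binom{t+\mu}{\mu}+\binom{t-1+\mu}{\mu}=(2-o(1))\Lambda,
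$$
contradicting (6). So $\Sigma$ is open in a real affine $\mu$-plane $P$, and $P\subseteq T$.

Suppose that some affine $\ell$ vanishes on $P$ but not on all of $C$. The space $\ell R_{t-1}$ vanishes on $P$, so (5) gives
$$
\operatorname{rk}_{C'}(t)\ge\operatorname{rk}_P(t)+\operatorname{rk}_{C'_\ell}(t-1)\ge(1+2^{-\mu}-o(1))\Lambda.
$$
This again contradicts (6). Hence $C\subset P$. The $\nu$ affine equations of $P$ then lie in $I_C(m)$, and so $C'=C$.

**Step 6: counting dimensions.** Along the flows of Step 3, the polynomials $q_a$ and all separators lie in the constant space $I_C(t)$. They therefore vanish on $P$, and so do the $\tilde q_a$. It follows that $h_\tau|_P=h|_P$. Each point of $\Sigma$ is a zero of some $h_\tau$, and hence of $h$. Thus $h$ vanishes on $P$.

The polynomial $h\in Y$ was arbitrary, and affine $\mu$-planes form a family of dimension $\nu(\mu+1)$. Consequently, $\operatorname{codim}Y\ge\rho$. On the other hand, $\dim K_i\le\delta$ on $C'=C$, and $K_i=0$ at separable neurons. Lemma A.2(3) gives $\operatorname{codim}Y\le(1+\delta)k<\rho$. This contradiction completes the proof. ∎

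## C Proof of Theorem 4.2

Let $\Theta$ be the set of tuples $\vartheta=(W_1,\dots,W_{L-2})$ of full-rank matrices without zero entries. The map $z_\vartheta=W_{L-2}\circ\sigma\circ\dots\circ W_1$ is surjective onto $\mathbb C^n$. The deep network is
$$
\Psi(g,\vartheta)=g\circ\sigma\circ z_\vartheta,
$$
where $g\in\mathcal V$ is the shallow network formed by the last two layers. As $\sigma$ is generic, its set $\Gamma\subset\mathbb C$ of critical values has $r-1$ elements.

Call $g$ *good* if, for each $j$ and each line in direction $j$ through a point of $\Gamma^n$, the derivative $\partial_jg$ has at least two distinct zeros on that line outside $\Gamma^n$. We claim that, for good $g$,
$$
d\Psi(\dot g,\dot\vartheta)=0\quad\Longrightarrow\quad\dot g=0. \tag{7}
$$
The hypothesis reads $\dot g(\sigma(z))+\sum_j\partial_jg(\sigma(z))\,\sigma'(z_j)\,\dot z_j=0$. By surjectivity, $\dot g(y)=0$ whenever, for each $j$, either $y_j\in\Gamma$ or $\partial_jg(y)=0$. So $\dot g$ has $r+1$ zeros on every grid line, and vanishes on all of them. Since it vanishes on $\Gamma^n$, we can write $\dot g=\sum_j\ell_j\prod_{\gamma\in\Gamma}(y_j-\gamma)$ with affine $\ell_j$. Restricting to the lines in direction $j$ gives $\ell_j=0$, which proves (7).

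For generic $w$, the derivatives of $e_w$ are non-zero multiples of $\sigma'(w\cdot y)$. They have $r-1$ distinct zeros on each grid line, and none lies in $\Gamma^n$, since $\sigma'(0)\neq0$. Thus all polynomials near $e_w$ are good, as are their non-zero multiples.

Translate the construction of Theorem 4.1 by a generic vector, and take $0<|c_i|\ll|c_1|\ll1$ for $i>1$. We obtain an open set of parameters on which (2) is a submersion, the weights have no zero entries, and $g=f_{\mathbf W}$ is good. Shrink it so that the map to $g$ is a submersion onto a submanifold $M_0\subseteq\mathcal V$. The functional $h_\theta$ annihilates $T_gM_0$, so (2) factors through the conormal bundle of $M_0$. This bundle has dimension $N$. Hence the pairs $(g,h_\theta)$ fill an open subset $O_0$ of it, which projects onto $M_0$.

Near a point of maximal rank, $\Psi$ maps $M_0\times\Theta$ onto a submanifold $M$ and admits a smooth section $f\mapsto(g,\vartheta)$. Let $Q$ now denote the form defining the loss of the deep network. A normal vector $v$ to $M$ at $f$ defines a functional
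$$
h_v(\dot g)=Q\big(v,\Psi(\dot g,\vartheta)\big)
$$
conormal to $M_0$. By (7), every conormal functional arises in this way. Therefore $O=\{(f,v):(g,h_v)\in O_0\}$ is a non-empty open subset of the normal bundle of $M$.

For $(f,v)\in O$, the corresponding weights are critical for the target $f-v$. The derivatives in $\vartheta$ vanish because $v\perp M$, and those in the last two layers vanish because $h_v$ is singular at the neurons. Finally, the Jacobian determinant of $(f,v)\mapsto f-v$ is polynomial in $v$ and non-zero at $v=0$. It is thus non-zero somewhere on $O$, and these targets have non-empty interior. ∎

## D Proof of Theorem 4.3

Let $k\le\binom{D+n}{n}$, and suppose that the first assertion fails. Apply Lemma A.2 so that the form (1) is positive semi-definite at $\mathbf W(h,b_0)$.

By (4), the space $I_{C_0}(D)=I_C(D)$ is non-zero. A non-zero element $q$ of least degree has non-zero gradient at some neuron of $C_0$, say $w_1$. Since $w_1$ is not separable within $C_0$, there is a relation
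$$
\sum_{w_i\in C_0}\lambda_i\,s(w_i)=0\quad\text{for all } s\in R_D,\qquad\lambda_1\ne0 .
$$
Set $\xi_i=\lambda_iv_{w_i}(q)$ on $C_0$, and $\xi_i=0$ elsewhere. For $g\in T_hY$, Lemma A.3(1) gives
$$
\sum_i\xi_i\cdot\nabla g(w_i)=-\sum_{w_i\in C_0}\lambda_i\{q,g\}(w_i)=0 .
$$
So $\sum_i\partial_{\xi_i}e_{w_i}$ annihilates $T_hY$. By Lemma A.2(3), there are $\dot c_i\in\mathbb R$ and $\zeta_i\in K_i$ such that the direction with $\eta_i=(\xi_i+\zeta_i)/c_i$ has $\dot f=0$.

The form (1) vanishes on this direction, since $\{q,q\}=0$ by Lemma A.3(2). However, its polarization with another direction $(\eta',\dot c')$ equals
$$
-\sum_{w_i\in C_0}\lambda_i\nabla q(w_i)\cdot\eta_i',
$$
which is not identically zero. Every null vector of a positive semi-definite form lies in its kernel, so this is a contradiction. ∎

## E Proof of Theorem 4.4

Put $m=r/2$. In both cases,
$$
k=m^n,\qquad \dim R_m=10=(k-1)+n,\qquad n(m-1)\le r-1,\qquad \dim\mathcal W<N.
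$$
Let $q^*\in R_m^n$ be the univariate equations of the grid $Z^*=\{1,\dots,m\}^n$. They meet transversally and have no common zero at infinity. Every $q$ near $q^*$ therefore defines a real complete intersection $Z(q)$ of $k$ points near $Z^*$, with $I_{Z(q)}(j)=\sum_aq_aR_{j-m}$. These points impose independent conditions in degree $r-1$, as the grid does, and $k-1$ conditions in degree $m$. Since $k$ generic points impose $k$ conditions in degree $m$, such configurations form a lower-dimensional set. Put $f^*=\sum_{z\in Z^*}e_z$.

**Positivity.** We claim that every $\mathbf W'$ with $f_{\mathbf W'}$ close to $f^*$ has all $c_i'>0$. Otherwise, there is a sequence of weights $\mathbf W'$ with $f_{\mathbf W'}\to f^*$ and, say, $c'_k\le0$. We pass to subsequences freely.

Choose an $n$-dimensional space $U'\subset R_m$ vanishing at $w'_1,\dots,w'_{k-1}$, and let $U'\to U$. For $q\in U'$, we have $\langle f_{\mathbf W'},q^2\rangle\le0$. In the limit, $\sum_{z\in Z^*}q(z)^2\le0$ for all $q\in U$. Hence $U=I_{Z^*}(m)$.

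The zero set of $U'$ thus consists of $k$ points converging to $Z^*$. One of them, $z'\to z$, is not among $w_1',\dots,w'_{k-1}$. Choose convergent polynomials $g'\in R_{r-1}$ that equal $1$ at $z'$ and vanish at the other $k-1$ points. For every affine $\ell$,
$$
c_k'\,g'(w_k')\,\ell(w_k')=\langle f_{\mathbf W'},\ell g'\rangle\longrightarrow\ell(z).
$$
Taking for $\ell$ the constant $1$ and the coordinates shows that $w_k'\to z$. Then $g'(w'_k)\to1$ and $c_k'\to1$, a contradiction.

Every subnetwork can be rewritten with some $c_i'=0$. So no function near $f^*$ is represented by a subnetwork.

**Global minimality.** Let $\mathbf W$ have neurons $Z(q)$ and output weights $c$. Put $h=\sum_aq_a^2$ and $u(q,c)=f_{\mathbf W}-h^\sharp$. The differential of $q\mapsto h$ has image $I_{Z(q)}(r)$, so $u$ is a submersion at $(q^*,0)$. Its Jacobian at $(q^*,\tau\mathbf 1)$ is polynomial in $\tau$, and therefore has full rank for all but finitely many $\tau$. Moreover, $u(\varepsilon q,\varepsilon^2c)=\varepsilon^2u(q,c)$. Hence $u$ is a submersion at $(\varepsilon q^*,\mathbf 1)$ for all small $\varepsilon>0$. This gives an open set of targets with $f_{\mathbf W}$ arbitrarily close to $f^*$ and $h$ arbitrarily small.

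For such a target, let $\mathbf W'$ have loss at most $Q(h^\sharp)$, which is the loss of $\mathbf W$. Then $f_{\mathbf W'}$ is close to $f^*$, so all $c_i'>0$. Since $\langle f_{\mathbf W},h\rangle=0$,
$$
Q(f_{\mathbf W'}-u)=Q(h^\sharp)+Q(f_{\mathbf W'}-f_{\mathbf W})+2\sum_ic_i'\,h(w_i').
$$
As $h\ge0$, we get $f_{\mathbf W'}=f_{\mathbf W}$ and $w_i'\in Z(q)$ for all $i$. The $e_z$ with $z\in Z(q)$ are independent, so $\mathbf W'$ is a permutation of $\mathbf W$.

**Singularity.** Let $g\in R_r$ annihilate the Zariski tangent space at $f_{\mathbf W}$. Then $g$ is singular on $Z=Z(q)$. Write $g=\sum_aq_ag_a$ with $g_a\in R_m$. The gradients of the $q_a$ are independent on $Z$, so each $g_a$ vanishes on $Z$. Hence $g=\Phi(q_1,\dots,q_n)$ for a quadratic form $\Phi$.

Let $\lambda\ne0$ satisfy $\sum_i\lambda_is(w_i)=0$ for all $s\in R_m$. Given $\xi\in\mathbb R^n$, define $\eta_i$ by $c_i\nabla q_a(w_i)\cdot\eta_i=\lambda_i\xi_a$ for all $a$. Then $\sum_ic_i\partial_{\eta_i}e_{w_i}$ annihilates $I_Z(r)$, so $\dot f=0$ for a suitable $\dot c$. The line through $\mathbf W$ in this direction maps to a curve $f_{\mathbf W}+\tau^2\psi+O(\tau^3)$ in the neuromanifold. Thus $\psi$ is a Zariski tangent vector, and
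$$
0=\langle\psi,g\rangle=\Big(\sum_i\lambda_i^2/c_i\Big)\Phi(\xi).
$$
Since all $c_i>0$, we get $\Phi=0$, and so $g=0$. The Zariski tangent space is therefore all of $\mathcal V$. The neuromanifold has dimension at most $\dim\mathcal W<N$, so $f_{\mathbf W}$ is a singular point. ∎
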